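# Sketching at the Counting Limit: Exploiting the Scale Factors of Binary-Weight Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Network sketching replaces a filter of $t$ real weights by a sum of $m$ scaled binary tensors. Ordinary bit planes gain one bit of accuracy per tensor. However, the scale factors carry information too, and it is unclear how much of it can be turned into accuracy. In this paper, we show that asymptotically all of it can. If the weights are drawn independently from any density and $m/t$ tends to a constant in $(0,1)$, the optimal sketch has error $2^{-(1+o(1))\,mt/(t-m)}$. Likewise, almost every list of $t$ integers of $\beta=\Theta(t)$ bits consists of subset sums of only $(1+o(1))\,t\beta/(t+\beta)$ integers. Both results meet the counting bound. Our basic idea is that if sketches covered too few filters, a random sketch could be guessed from its output more often than counting allows.

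## 1. Introduction

Binary weights remove most multiplications from a convolutional network. To trade this efficiency against accuracy, Guo et al. [1] introduced network sketching, which approximates a filter $w\in\mathbb R^t$ by a combination of $m$ sign tensors. The smallest possible error is

$$e_m(w)=\min\{\|w-Ba\|:\ B\in\{+1,-1\}^{t\times m},\ a\in\mathbb R^m\}.$$

Their greedy algorithm shows that $e_m(w)^2\le(1-1/t)^m\|w\|^2$. They also compute the memory saving, a factor of $32t/(32m+tm)$.

That factor raises a question. With $\beta$-bit words, a filter occupies $t\beta$ bits and its sketch occupies $m(t+\beta)$ bits. The two are equal at $m=t\beta/(t+\beta)$. *Does the sketch become lossless as soon as it stops saving memory?* The obvious lossless expansions use one tensor per bit plane or one per weight, so they need $\min(t,\beta)$ tensors. This is up to twice as many.

In this paper, we prove that the answer is asymptotically yes for almost all filters (Theorem 4). As a consequence, filters with independent entries from any density satisfy

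$$\log_2\frac1{e_m(w)}=(1+o(1))\,\frac{mt}{t-m}\qquad\text{when } m/t\to\mu\in(0,1) \tag{1}$$

with high probability (Theorem 5). Each tensor is thus worth two bits of accuracy at $m=t/2$, and ten bits at $m=0.9t$.

Section 2 reviews earlier work. Section 3 shows that a random sketch is nearly determined by its output and by linear relations that its tensors satisfy. Section 4 deduces that sketches cover almost all filters over a finite field. Section 5 passes to integer and real weights, and Section 6 concludes.

## 2. Related Works

Multi-bit binary expansions have mainly been studied through algorithms. Besides the two algorithms of [1], Xu et al. [2] alternate between the signs and the scale factors. Pouransari et al. [3] solve the least squares problem for one and two tensors. Liu et al. [4] allow low-bit tensors and prove exponential decay, with an unspecified rate, for a greedy method. For Gaussian filters, bit planes give error $2^{-m}t^{O(1)}$. We know of no earlier result with a better exponent in the range of (1).

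The exact problem appears in combinatorial number theory, where one seeks a small set whose subset sums contain given integers. Moulton [5] and Develin [6] study such representations. Collins et al. [7] prove NP-completeness and bounds for positive generators. We are not aware of a previous determination of the typical number of generators when $\beta=\Theta(t)$.

Our proof borrows several tools. The main one is the reverse Minkowski theorem of Regev and Stephens-Davidowitz [8]. We apply it to the canonical filtration of a lattice [9], together with Gaussian estimates of Banaszczyk [10]. Describing an object by a short fingerprint is the idea of the container method [11]. Removing correlations by conditioning on extra samples is known as pinning [12]. Theorem 3 adapts subset-sum hashing [13] to a block source [14].

## 3. Binary Structure in Subspaces

Logarithms are to base 2, and $t\to\infty$. Error terms depend only on $t$ and on the constants that have been fixed. In particular, they are uniform over lattices, subspaces and matrices.

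It is convenient to use tensors with entries 0 and 1. For an abelian group $G$, the *length* $\ell_G(w)$ of $w\in G^t$ is the least $m$ such that $w=Ba$ with $B\in\{0,1\}^{t\times m}$ and $a\in G^m$. Over $\mathbb R$, converting between 0/1 tensors and sign tensors costs one extra all-ones tensor.

Length is subadditive and is at most the number of nonzero entries. Bit planes give $\ell_{\mathbb Z}(w)\le k$ when $0\le w_i<2^k$ for all $i$. We also use an observation of Odlyzko [15], which follows by projecting onto $r$ suitable coordinates.

**(O)** For any field $\mathbb F$ and finite $I\subset\mathbb F$, an affine subspace of dimension $r$ contains at most $|I|^r$ points of $I^t$.

### 3.1. Extracting a Core

We first recall some facts about lattices. A sublattice $M\subset\Lambda$ is *primitive* if $M=\Lambda\cap\operatorname{span}M$. We write $\Lambda^*$ for the dual lattice in $\operatorname{span}\Lambda$, and set $\det\{0\}=1$. For primitive $M$, let $\Lambda/M$ be the projection of $\Lambda$ onto $M^\perp$. Then

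$$\det(\Lambda/M)=\frac{\det\Lambda}{\det M},\qquad \det(\Lambda^*\cap M^\perp)=\frac{\det M}{\det\Lambda}. \tag{2}$$

For $\Gamma\subset\mathbb Z^t$, the number $(\det\Gamma)^2$ is a positive integer. Its reduction $\Gamma_p$ modulo a prime $p$ satisfies

$$\operatorname{rank}\Gamma-\frac{\log\det\Gamma}{\log p}\le\dim\Gamma_p\le\operatorname{rank}\Gamma . \tag{3}$$

Indeed, the upper bound is attained when $\Gamma$ is primitive in $\mathbb Z^t$, and any $\Gamma$ has index at most $\det\Gamma$ in a primitive lattice.

Put $\rho_s(X)=\sum_{x\in X}e^{-\pi\|x\|^2/s^2}$ and $\tau=10(\log t+2)$. We use three published results, in which $L$ is a lattice of rank at most $t$.

- **Reverse Minkowski theorem [8].** If every sublattice of $L$ has determinant at least 1, then $\rho_{1/\tau}(L)\le3/2$.
- **Gaussian estimates [10].** For every $c$ and $s>0$, we have $\rho_s(L+c)\le\rho_s(L)$ and $\rho_{\sqrt2s}(L)\le2^{t/2}\rho_s(L)$.
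- **Vaaler's theorem [16].** Every $r$-dimensional central section of $[-1/2,1/2]^t$ has $r$-dimensional volume at least 1.

**Lemma 1.** *Let $\Lambda$ be a primitive sublattice of $\mathbb Z^t$, and let $K>1$. There is a primitive sublattice $C\subset\Lambda$, called a $K$-core, such that:*

*(a) $\det C\le K^t$ and $\operatorname{rank}C\ge\operatorname{rank}\Lambda-(\log\det\Lambda)/\log K$;*

*(b) $\Lambda\cap\{0,1\}^t$ meets at most $\frac32\exp(\pi\tau^2t/K^2)$ cosets of $C$;*

*(c) $\sum_{y\in C^*}\exp(-\pi\tau^2K^2\|y\|^2)\le\frac32$.*

*Proof.* Choose $C$ to minimize $K^{-\operatorname{rank}C}\det C$ among the sublattices of $\Lambda$. A minimizer exists and is primitive. Comparing it with $\{0\}$ and with $\Lambda$, and using $\det C\ge1$, gives (a).

Let $M\subset\Lambda/C$ have rank $k$. Its preimage in $\Lambda$ has determinant $\det C\det M$, so minimality gives $\det M\ge K^k$. The reverse Minkowski theorem therefore applies to $K^{-1}(\Lambda/C)$. Binary vectors project to vectors of norm at most $\sqrt t$, and (b) follows.

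Finally, let $M\subset C^*$ be primitive of rank $k$. By (2), the lattice $C\cap M^\perp$ has determinant $\det C\det M$. Its rank is $\operatorname{rank}C-k$, so minimality gives $\det M\ge K^{-k}$. The same bound follows for nonprimitive $M$. Applying the theorem to $KC^*$ gives (c). ∎

### 3.2. Fingerprinting the Dense Lattices

Put $K_0=\log^2t$. We call a primitive sublattice of $\mathbb Z^t$ *dense* if its determinant is at most $K_0^t$. We next show that, up to $o(t)$ dimensions, there are few dense lattices. Fix a prime $p\in[t^{1/4},2t^{1/4}]$.

**Lemma 2.** *There is a family $\mathcal N$ of $2^{o(t^2)}$ dense lattices with the following property. For every dense $\Lambda$ of rank $r$, some $\Lambda'\in\mathcal N$ of rank $r$ satisfies $\dim(\Lambda_p\cap\Lambda'_p)\ge r-o(t)$.*

*Proof.* Set

$$R=\lceil2^{(\log t)^{1/3}}\rceil,\qquad s=\sqrt2\,\tau R,\qquad Q=\{-R,\dots,R\}^t.$$

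For large $t$ we have $2R+1<p$. Moreover,

$$\log K_0=o(\log R),\quad \log s=O(\log R),\quad \log^2R=o(\log p),\quad s^2p^2=o(t).$$

By (2), the lattice $\mathbb Z^t\cap\Lambda^\perp$ has the same determinant as $\Lambda$. Let $\Gamma$ be an $R$-core of it, and let $Y=\Gamma_p^\perp\subset\mathbb F_p^t$. Lemma 1(a) gives

$$\Lambda_p\subset Y,\qquad \dim Y\le r+o(t). \tag{4}$$

*Step 1: a random test.* Draw $\xi\in\Gamma$ with probability proportional to $e^{-\pi\|\xi\|^2/s^2}$. For $v\in\mathbb Z^t$, let $\bar v\in\Gamma^*$ be its projection onto $\operatorname{span}\Gamma$. Poisson summation gives

$$\mathbb E\,e^{2\pi i\langle\xi,v\rangle/p}=\frac{\rho_{1/s}(\Gamma^*+\bar v/p)}{\rho_{1/s}(\Gamma^*)}. \tag{5}$$

Call $v$ *resonant* if $\bar v+p\Gamma^*$ contains a vector of norm less than $p$. This depends only on $v$ modulo $p$. If $v$ is not resonant, every point of $\Gamma^*+\bar v/p$ has norm at least 1. By the first Gaussian estimate and Lemma 1(c), the ratio (5) is then at most

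$$e^{-\pi s^2/2}\rho_{\sqrt2/s}(\Gamma^*+\bar v/p)\le\tfrac32e^{-\pi s^2/2}\le1/p.$$

Lemma 1(c) also shows that $\Gamma^*$ has at most $\frac32e^{\pi s^2p^2/2}=2^{o(t)}$ vectors of norm less than $p$. The class of $\bar v$ modulo $p\Gamma^*$ determines the coset $v+Y$. Hence the resonant vectors and all their multiples lie, modulo $p$, in a union $\Omega$ of $2^{o(t)}$ cosets of $Y$. Averaging (5) over the $p$ multiples of $v$, we obtain

$$\Pr[\langle\xi,v\rangle\equiv0 \bmod p]\le2/p\qquad\text{whenever }v\bmod p\notin\Omega .$$

*Step 2: the fingerprint.* Take $k=\lceil2t\log(2R+1)/\log(p/2)\rceil$ independent copies of $\xi$. By a union bound, the following holds with probability at least $1-1/|Q|$:

$$\text{every }v\in Q\text{ orthogonal to }\xi_1,\dots,\xi_k\text{ reduces into }\Omega. \tag{6}$$

The second Gaussian estimate says that $\mathbb E\,e^{\pi\|\xi\|^2/(2s^2)}\le2^{t/2}$. Thus $\Pr[\|\xi\|>s\sqrt t]\le(2e^{-\pi})^{t/2}$. We can therefore fix $\xi_1,\dots,\xi_k\in\Gamma$, of norm at most $s\sqrt t$, that satisfy (6).

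Call $(r,\xi_1,\dots,\xi_k)$ the fingerprint of $\Lambda$. A ball of radius $s\sqrt t$ contains $O(s)^t$ integer points, and $tk\log s=o(t^2)$. So there are $2^{o(t^2)}$ fingerprints. Let $\mathcal N$ contain one lattice for each fingerprint that occurs.

*Step 3: equal fingerprints.* Let $\Lambda'\in\mathcal N$ share the fingerprint of $\Lambda$. It is orthogonal to every $\xi_i$, so $\Lambda'\cap Q$ reduces into $\Omega$.

By Vaaler's theorem and averaging, some translate of $\operatorname{span}\Lambda'\cap[-R/2,R/2]^t$ contains at least $R^rK_0^{-t}$ points of $\Lambda'$. Subtracting one of these points gives $|\Lambda'\cap Q|\ge R^rK_0^{-t}$.

Let $j=\dim(Y\cap\Lambda'_p)$. The points of $Q$ are distinct modulo $p$. By (O), each coset of $Y$ receives at most $(2R+1)^j\le3^tR^j$ points of $\Lambda'\cap Q$. Therefore

$$R^rK_0^{-t}\le2^{o(t)}3^tR^j,$$

which gives $j\ge r-o(t)$. By (4), $\Lambda_p$ has codimension $o(t)$ in $Y$, and the result follows. ∎

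The family $\mathcal N$ is small enough for a union bound.

**Lemma 3.** *There is $\gamma=\gamma(t)\to0$ with the following property. Let $m\le t$, and let $B$ be uniform in $\{0,1\}^{t\times m}$. With probability at least $1-2^{-t}$, every dense $\Lambda$ satisfies*

$$\operatorname{rank}(\Lambda+B\mathbb Z^m)\ge\min(t,\operatorname{rank}\Lambda+m)-\gamma t. \tag{7}$$

*Proof.* Choose an integer $g=o(t)$ with $g^2\ge\log|\mathcal N|+2t$. Fix $\Lambda'\in\mathcal N$ of rank $r$, and suppose that

$$\dim(\Lambda'_p+B\mathbb F_p^m)\le\min(t,r+m)-g.$$

Then at least $g$ columns of $B$ lie in the span of $\Lambda'_p$ and the preceding columns, and each of these spans has codimension at least $g$. By (O), this has probability at most $2^m2^{-g^2}$. So with probability at least $1-2^{-t}$ it happens for no $\Lambda'\in\mathcal N$. Lemma 2 transfers the dimension bound to every dense $\Lambda$ with a loss of $o(t)$. The upper bound in (3) then gives (7). ∎

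### 3.3. Recovering a Sketch

From now on, $q$ is a prime such that $\lambda=\log q$ lies in $[\log^2t,\ \log^2t+2]$. We regard each weight as a row of $n$ digits in $\mathbb F_q$. A sketch is then a product

$$W=BA,\qquad B\in\{0,1\}^{t\times m},\quad A\in\mathbb F_q^{m\times n}.$$

Assume that $m\le t$ and $m\le n\lambda=O(t)$. Call $(B,A)$ *regular* if two conditions hold:

- $B$ satisfies (7) for every dense $\Lambda$.
- Each row of $BA$ equals $b^TA$ for at most $2^{\sqrt t}$ vectors $b\in\{0,1\}^m$.

For a uniform pair, the expected number of such $b$ for one row is at most $1+2^mq^{-n}\le2$. Markov's inequality and Lemma 3 give

$$\Pr[(B,A)\text{ is not regular}]\le2^{-t}+2t\,2^{-\sqrt t}. \tag{8}$$

**Theorem 1.** *Fix $\delta>0$. Let $W\in\mathbb F_q^{t\times n}$, and let $Z\subset\mathbb F_q^t$ be a subspace of dimension at least $\delta t$. Let $\mathcal L(W,Z)$ be the list of regular pairs with $BA=W$ and all columns of $B$ in $Z^\perp$. Then $|\mathcal L(W,Z)|\le2^{o(t^2)}$.*

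*Proof.* Let $X$ be the set of binary vectors in $Z^\perp$, and let $\Lambda=\mathbb Z^t\cap\operatorname{span}_{\mathbb R}X$. A maximal linearly independent subset of $X$ generates a lattice of determinant at most $t^{t/2}$, whose reduction lies in $Z^\perp$. By (3), for large $t$,

$$\operatorname{rank}\Lambda\le t-\delta t+\frac{t\log t}{2\lambda}<t-\gamma t.$$

Let $C$ be a $K_0$-core of $\Lambda$. By Lemma 1, $C$ is dense and $X$ meets $2^{o(t)}$ of its cosets. There are thus $2^{o(t^2)}$ ways to assign cosets to the columns of $B$. Fix one assignment that occurs in the list. It determines the linear map

$$T:\mathbb F_q^m\to\mathbb F_q^t/C_q,\qquad a\mapsto Ba+C_q .$$

We claim that $\dim\ker T=o(t)$. The lattice $C+B\mathbb Z^m$ lies in $\Lambda$, so its rank is below $t-\gamma t$. By (7), its rank must be at least $\operatorname{rank}C+m-\gamma t$. Adjoin to $C$ a maximal set of columns of $B$ that are independent modulo $\operatorname{span}C$. The resulting lattice has the same rank as $C+B\mathbb Z^m$, and its determinant is at most $K_0^tt^{t/2}$. By (3), it loses only $o(t)$ dimensions modulo $q$. This proves the claim.

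The equation $BA=W$ now leaves $q^{o(t)}$ choices for each column of $A$, and so $2^{o(t^2)}$ choices for $A$. Given $A$, regularity leaves at most $2^{t\sqrt t}$ choices for $B$. ∎

### 3.4. Geometric Interpretation

The filters with a given matrix $B$ form a subspace, and the counting bound is tight only if these subspaces do not overlap too much. They can overlap heavily. For $G=\mathbb F_2^\beta$, length is just matrix rank, which is typically close to $\min(t,\beta)$. The cause is that every change of basis turns a binary matrix into another binary matrix.

Theorem 1 excludes such behavior in large characteristic. The binary vectors of any subspace lie in few cosets of its core. If the subspace has codimension at least $\delta t$ and contains a random set of tensors, those tensors remain almost independent modulo the core. Their cosets therefore nearly determine the scale factors.

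## 4. Covering the Filters

In this section, we first show that sketches reach a $2^{-o(t^2)}$ fraction of all digit matrices. We then spend a few more tensors to reach almost all of them.

### 4.1. Guessing from Missing Entropy

**Theorem 2.** *Fix $0<\mu<1$ and $\mu<\kappa<\mu/(1-\mu)$. Let $m=\lfloor\mu t\rfloor$ and $d=\lceil\kappa t/\lambda\rceil$. The products $BA$, with $B\in\{0,1\}^{t\times m}$ and $A\in\mathbb F_q^{m\times d}$, take at least $q^{td}2^{-o(t^2)}$ values.*

*Proof.* Let $B$ be uniform, and put $V=B\mathbb F_q^m$. Let $w_i=Ba_i$, where $a_1,a_2,\dots$ are independent and uniform in $\mathbb F_q^m$. By exchangeability, the entropies

$$h_i=H(w_{i+1}\mid w_1,\dots,w_i)\in[0,t\lambda]$$

are nonincreasing. Since $H(w_1,\dots,w_d)\ge dh_d$, it suffices to show that $h_d\ge(1-o(1))t\lambda$. Suppose instead that $h_d\le(1-2\varepsilon)t\lambda$ for some fixed $\varepsilon\in(0,1/2)$ and infinitely many $t$.

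*Step 1: pinning.* Fix $\kappa'$ with $\kappa<\kappa'<\mu/(1-\mu)$. By telescoping, some $n$ with $d\le n\le\kappa't/\lambda$ satisfies

$$\Delta:=h_n-h_{n+1}=O(\lambda^2).$$

Put $A=(a_1,\dots,a_n)$ and $W=BA$. Let $x=w_{n+1}$, $x'=w_{n+2}$ and $v=x'-x$. Given $(B,A)$, both $(x,x')$ and $(x,v)$ are uniform on $V\times V$. Hence $I(x;v\mid W)=\Delta$.

Let $\omega$ be the conditional law of $x$ given $W$, which is also that of $v$. Let $\omega_2$ be their joint conditional law. Define

$$S=\{y:\omega(y)\ge q^{-(1-\varepsilon)t}\},\qquad f=\sqrt\omega\,\mathbf 1_S .$$

All these objects are functions of $W$.

*Step 2: translation by $v$.* Markov's inequality for $-\log\omega(x)$ gives

$$\Pr[x\notin S]\le\frac{1-2\varepsilon}{1-\varepsilon}\le1-\varepsilon.$$

By conditional independence and Jensen's inequality, $\Pr[x,x'\in S]\ge\varepsilon^2$. By symmetry, with probability at least $\varepsilon^2/2$ we have both $x,x'\in S$ and $\omega(x')\ge\omega(x)$.

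The variable $\log[\omega_2(x,v)/(\omega(x)\omega(v))]$ has mean $\Delta$. Its negative part has mean at most $\max_{0<u\le1}u\log(1/u)<1$. It therefore exceeds $L=4(\Delta+1)/\varepsilon^2$ with probability at most $\varepsilon^2/4$. Consequently, with probability at least $\varepsilon^2/4$,

$$\omega(v)f(x)f(x+v)\ge\omega(v)\omega(x)\ge2^{-L}\omega_2(x,v).$$

Summing over these values of $(x,v)$ and averaging over $W$, we get

$$\mathbb E\sum_{y\in\mathbb F_q^t}f(y)f(y+v)\ge2\theta,\qquad \theta:=\frac{\varepsilon^22^{-L}}8=2^{-O(\log^4t)}. \tag{9}$$

*Step 3: finding relations.* Define a measure on $\mathbb F_q^t$ by

$$\nu_W(\xi)=q^{-t}\Big|\sum_yf(y)e^{2\pi i\langle\xi,y\rangle/q}\Big|^2 .$$

By Parseval's identity, its total mass is at most 1. By Cauchy–Schwarz,

$$\nu_W(\xi)\le q^{-t}|S|\le q^{-\varepsilon t}. \tag{10}$$

The average of $\sum_yf(y)f(y+v)$ over $v\in V$ equals $\nu_W(V^\perp)$. Thus (9) says that $\mathbb E\,\nu_W(V^\perp)\ge2\theta$, and so $\Pr[\nu_W(V^\perp)\ge\theta]\ge\theta$. The bound (8) is much smaller than $\theta$. Hence

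$$\Pr[(B,A)\text{ is regular and }\nu_W(V^\perp)\ge\theta]\ge\theta/2. \tag{11}$$

*Step 4: guessing.* Consider the following randomized procedure.

> **Algorithm 1.** Guessing a sketch.
>
> **Input:** the product $W$. **Output:** a candidate for $(B,A)$.
>
> 1. Draw $z=\lfloor\varepsilon t/2\rfloor$ vectors independently from $\nu_W$, treating its missing mass as failure.
> 2. Let $Z$ be their span. Fail if $\dim Z<z$ or if $\mathcal L(W,Z)$ is empty.
> 3. Return a uniform element of $\mathcal L(W,Z)$.

Fix a pair in the event (11). By (10), each draw lies in $V^\perp$ and outside the span of the earlier draws with probability at least $\theta-q^{-\varepsilon t/2}\ge\theta/2$. If all draws do so, the true pair is in the list. By Theorem 1 with $\delta=\varepsilon/3$, the overall probability of a correct guess is at least

$$(\theta/2)^{z+1}2^{-o(t^2)}=2^{-o(t^2)}.$$

However, $(B,A)$ is uniform among $2^{tm}q^{mn}$ pairs, while $W$ takes at most $q^{tn}$ values. Any procedure is therefore correct with probability at most

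$$q^{(t-m)n}2^{-tm}\le2^{-(\mu-\kappa'(1-\mu)-o(1))t^2}.$$

Since $\mu>\kappa'(1-\mu)$, this is a contradiction. ∎

### 4.2. Reaching Almost All Filters

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. Let $G$ be any finite abelian group, and let $\mathcal S\subset G^t$ have density at least $2^{-\varepsilon^2t^2}$. Then all but an $o(1)$ fraction of the vectors in $G^t$ have the form $y+u$, with $y\in\mathcal S$ and $\ell_G(u)\le4\varepsilon t+1$. The $o(1)$ does not depend on $G$ or $\mathcal S$.*

*Proof.* Let $y$ be uniform on $\mathcal S$. Let $r_i$ be $|G|$ times the conditional probability of the observed $y_i$ given $y_{<i}$. Then

$$\prod_ir_i=\frac{|G|^t}{|\mathcal S|}\le2^{\varepsilon^2t^2},\qquad \Pr[r_i<2^{-\varepsilon^2t}]\le2^{-\varepsilon^2t}.$$

Hence, with probability $1-o(1)$, at most $2\varepsilon t$ indices have $r_i>2^{\varepsilon t}$. Form $y'$ by replacing each entry with $r_i>2^{\varepsilon t}$ by an independent uniform element of $G$.

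Given $(y_{<i},y'_{<i})$, the law $\sigma$ of $y'_i$ has no atom larger than $(2^{\varepsilon t}+1)/|G|$. Its Fourier coefficients at the nontrivial characters therefore satisfy

$$\sum_{\chi\ne1}|\hat\sigma(\chi)|^2=|G|\sum_{g\in G}\sigma(g)^2-1\le2^{\varepsilon t}.$$

Let $k=\lceil2\varepsilon t\rceil$. Independently draw uniform $c\in G^k$ and $B'\in\{0,1\}^{t\times k}$, and put $w=y'+B'c$. Condition on $y_{<i}$, $y'_{<i}$, $c$ and the first $i-1$ rows of $B'$. These data determine $w_{<i}$, and the conditional law of $w_i$ has Fourier coefficients

$$\hat\sigma(\chi)\prod_{j=1}^k\frac{1+\chi(c_j)}2 .$$

For $\chi\ne1$, the factors of the product are independent of each other and of $\sigma$, and each has mean squared modulus $1/2$. The sum of squared moduli over $\chi\ne1$ thus has mean at most $2^{\varepsilon t-k}\le2^{-\varepsilon t}$. By Cauchy–Schwarz, the expected total variation distance of this law from uniform is at most $2^{-\varepsilon t/2}$.

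Summing over $i$ shows that $w$ is within total variation $t2^{-\varepsilon t/2}$ of uniform. With probability $1-o(1)$, it also satisfies $\ell_G(w-y)\le2\varepsilon t+k$. ∎

## 5. The Rate of Optimal Sketches

### 5.1. Integer Filters

We now assemble the digits into integers. A digit holds about $\log^2t$ bits, whereas its carry has only about $\log t$ bits, so the carries are cheap to correct.

**Theorem 4.** *Let $\beta/t\to\kappa\in(0,\infty)$, and let $w$ be uniform on $\{0,\dots,2^\beta-1\}^t$. With probability $1-o(1)$, both $\ell_{\mathbb Z}(w)$ and $\ell_{\mathbb R}(w)$ equal*

$$(1+o(1))\,\frac{t\beta}{t+\beta}.$$

*The upper bound is achieved with integer scale factors of absolute value at most $t2^\beta$.*

*Proof.* By (O), at most $2^{tm}2^{\beta m}$ of the $2^{t\beta}$ vectors have $\ell_{\mathbb R}(w)\le m$. Since $\ell_{\mathbb R}\le\ell_{\mathbb Z}$, this proves both lower bounds.

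For the upper bound, fix $\mu$ with $\kappa/(1+\kappa)<\mu<\min(1,\kappa)$. Choose $\kappa_1$ with $\kappa<\kappa_1<\mu/(1-\mu)$, and $\varepsilon>0$ with $\mu+5\varepsilon<1$. Put $d=\lceil\kappa_1t/\lambda\rceil$.

Apply Theorem 2, and then Theorem 3 with $G=\mathbb F_q^d$. With probability $1-o(1)$, a uniform $W\in\mathbb F_q^{t\times d}$ is a product $BA$ in which the binary matrix $B$ has at most $(\mu+4\varepsilon)t+1$ columns.

Lift $W$ and $A$ to integer matrices with entries in $[0,q)$. Then $BA=W+qD$, where $D$ has entries in $[0,t)$. With $g=(1,q,\dots,q^{d-1})^T$, we have

$$Wg=B(Ag)-qDg.$$

Expanding each column of $D$ into bit planes gives, for large $t$,

$$\ell_{\mathbb Z}(Wg)\le(\mu+4\varepsilon)t+1+d\lceil\log t\rceil\le(\mu+5\varepsilon)t.$$

The vector $Wg$ is uniform on $\{0,\dots,q^d-1\}^t$. Its reduction modulo $2^\beta$ is within total variation $t2^\beta/q^d=o(1)$ of $w$. So with probability $1-o(1)$, we have $w\equiv B_1a\pmod{2^\beta}$, where $B_1$ is binary with at most $(\mu+5\varepsilon)t$ columns and $0\le a_j<2^\beta$.

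The vector $(B_1a-w)/2^\beta$ has integer entries in $[0,t)$. Its $\lceil\log t\rceil$ bit planes complete an exact expansion of $w$, with scale factors of the stated size. Finally, let $\mu$ decrease to $\kappa/(1+\kappa)$ and $\varepsilon$ to 0. ∎

The resulting sketch occupies $(1+o(1))t\beta$ bits, scale factors included. This answers the question of Section 1. For example, $t$ random integers of $t$ bits need $(1/2+o(1))t$ tensors, half as many as either obvious expansion.

### 5.2. Real Filters

**Theorem 5.** *Let $w\in\mathbb R^t$ have independent entries with a common, fixed probability density. If $m/t\to\mu\in(0,1)$, then*

$$\frac1t\log\frac1{e_m(w)}\longrightarrow\frac\mu{1-\mu}\qquad\text{in probability.}$$

*Proof.* Fix $\varepsilon>0$. For some integer $J$, the density is within total variation $\varepsilon$ of a density $\psi$ that vanishes outside $[-2^J,2^J)$ and is constant on each interval $[i2^{-J},(i+1)2^{-J})$. Couple $w$ entrywise with a vector $w'$ of independent samples from $\psi$. With probability $1-o(1)$ they differ in at most $2\varepsilon t$ entries, so

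$$\ell_{\mathbb R}(w-w')\le2\varepsilon t. \tag{12}$$

First let $0<\kappa<\mu/(1-\mu)$, and put $\beta=\lceil\kappa t\rceil$. Write $2^Jw'=k+u$, where $k$ is the entrywise integer part. Then $\ell_{\mathbb R}(k)\le2J+2$, and $u$ is uniform on $[0,1)^t$. Apply Theorem 4 to $\lfloor2^\beta u\rfloor$ and use (12). With probability $1-o(1)$, the filter $w$ lies within distance $\sqrt t\,2^{-\beta}$ of a vector $\tilde w$ with

$$\ell_{\mathbb R}(\tilde w)\le\Big(\frac\kappa{1+\kappa}+2\varepsilon+o(1)\Big)t.$$

For small $\varepsilon$, this is at most $m-1$. Thus $e_m(w)\le\sqrt t\,2^{-\kappa t}$.

Now let $\kappa>\mu/(1-\mu)$. Put $\eta=2^{-\kappa t}$ and $M=m+1+\lfloor2\varepsilon t\rfloor$, with $\varepsilon$ small enough that $M<t$. If $e_m(w)\le\eta$ and (12) holds, then $w'$ is within $\eta$ of the span of $M$ binary vectors.

For each of the $2^{tM}$ choices of these vectors, enlarge the span to dimension exactly $M$. Since $\|w'\|\le2^J\sqrt t$, the possible values of $w'$ lie in a box of volume $(2^{J+1}\sqrt t)^M(2\eta)^{t-M}$. The density of $w'$ is at most $\|\psi\|_\infty^t$. A union bound gives

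$$\Pr[e_m(w)\le\eta]\le o(1)+2^{\,tM-\kappa t(t-M)+O(t\log t)}.$$

This tends to 0 once $\varepsilon$ is small enough that $\kappa>(\mu+2\varepsilon)/(1-\mu-2\varepsilon)$. ∎

## 6. Conclusions

We have determined the error exponent of optimal binary sketches of random filters when the number of tensors is proportional to the filter size. It is $mt/(t-m)$ for every weight density, and it exceeds the bit-plane exponent by a factor that grows without bound as $m/t$ approaches 1. For integer filters, sketching becomes lossless asymptotically at the point where it stops saving memory.

These results concern existence at high precision. They give no efficient encoder and make no claim about a few tensors with 32-bit scale factors. Two questions remain open: whether a polynomial-time algorithm can attain an exponent above $(1+c)m$ for a fixed $c>0$, and whether the upper bound of Theorem 4 holds for every integer filter.
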